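\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate,array}

\newcommand{\RR}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\PP}{\mathcal P}
\newcommand{\NN}{\mathcal N}
\newcommand{\BB}{\mathcal B}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\la}{\lambda}
\newcommand{\est}{f_{\zz,\la}^s}
\newcommand{\ip}[2]{\langle #1,#2\rangle_\HH}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{A short variational proof of the error bound for multi-penalty regularization with Nystr\"om subsampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
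\maketitle

\begin{abstract}
Rastogi and Sampath bounded the error of vector-valued multi-penalty regularization with Nystr\"om subsampling in a scale of weighted norms, under a general source condition. We give a short proof of their main theorem. It tests the optimality condition of the estimator with one function and estimates the result in one norm. It needs no auxiliary regularized solution, no resolvent identity and no theory of operator monotone functions. Beyond basic Hilbert space theory, the only result quoted is Bernstein's inequality. The theorem is obtained with smaller constants and under weaker hypotheses.
\end{abstract}
\noindent{\bf Keywords:} Multi-penalty regularization; Nystr\"om subsampling; Vector-valued RKHS; General source condition; Energy estimate.\\
{\bf Mathematics Subject Classification 2020:} 68T05, 68Q32.

\section{Introduction}
Manifold regularization adds to the kernel least-squares functional a penalty built from the geometry of the inputs \cite{Belkin}. In a vector-valued reproducing kernel Hilbert space (RKHS) \cite{Micchelli}, functionals of this kind also describe multi-task and multi-view learning \cite{Minh}. Exact minimization is expensive for large samples. Nystr\"om subsampling \cite{Smola,Williams} lowers the cost by minimizing only over the span of the kernel sections at a few inputs. The main theorem of Rastogi and Sampath \cite[Theorem 3.1]{RS} bounds the error of the resulting estimator for any finite number of quadratic penalties, and their optimal rates in the RKHS norm and in the $L^2$ norm follow from it.

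Their proof joins the estimator to the target through two auxiliary regularized solutions and a projection, and it estimates fourteen intermediate quantities. The projection does not commute with the integral operator, so functions of this operator have to be compared with the same functions of its compression. That comparison rests on inequalities of Math\'e and Pereverzev \cite{MP2} for operator monotone functions.

In this work we prove the theorem by a direct estimate in the norm $(\|u\|_\rho^2+\la_0\|u\|_\HH^2)^{1/2}$. The source condition enters once, as a bound for the linear functional $u\mapsto\ip{f_\HH}{u}$ in this norm, where $f_\HH$ is the target. This one bound controls both the regularization bias and the subsampling error. The optimality condition and the Cauchy--Schwarz inequality do the rest. The method is the energy argument behind the lemmas of C\'ea and Strang for Galerkin schemes \cite{Cea,Ciarlet}, and reading smoothness as a bound on a functional is the idea of variational source conditions \cite{HKPS}. Our contribution is to show that these classical devices give the whole theorem.

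Section 2 sets up the scheme and the assumptions, and reviews the closest earlier proofs. Section 3 contains the probabilistic estimates, the main theorem and the resulting rates.

\section{Multi-penalty learning via vector-valued RKHS}
We keep the notation of \cite{RS}. Let $X$ be a measurable space, $Y$ a real separable Hilbert space, and $\HH$ a separable Hilbert space of functions $f:X\to Y$ with bounded point evaluations. We write $f(x)=K_x^*f$, where $K_x:Y\to\HH$.

\begin{assumption}
The operators $K_x$ are Hilbert--Schmidt, with $\kappa^2:=\sup_{x}\Tr(K_x^*K_x)<\infty$, and $(x,x')\mapsto\ip{K_xy}{K_{x'}y'}$ is measurable for all $y,y'\in Y$.
\end{assumption}

The sample $\zz=((x_i,y_i))_{i=1}^m$ consists of independent draws from a probability measure $\rho$ on $X\times Y$ with marginal $\rho_X$. The sampling operator $S_\xx f=(f(x_i))_{i=1}^m$ and the integral operator $L_K$ enter through
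$$S_\xx^*\yy=\frac1m\sum_{i=1}^mK_{x_i}y_i,\qquad S_\xx^*S_\xx=\frac1m\sum_{i=1}^mK_{x_i}K_{x_i}^*,\qquad L_K=\int_XK_xK_x^*\,d\rho_X(x).$$
The operator $L_K$ is positive on $\HH$, its trace is at most $\kappa^2$, and
$$\ip{L_Ku}{u}=\int_X\|u(x)\|_Y^2\,d\rho_X(x)=:\|u\|_\rho^2.$$

Given a subsample $\xx_s$ of $s$ labeled or unlabeled inputs, let $\HH^{\xx_s}$ be the closed span of $\{K_xy:x\in\xx_s,\ y\in Y\}$, and let $P_{\xx_s}$ be the orthogonal projection onto it. For $\la_0>0$, $\la_1,\ldots,\la_p\ge0$ and bounded operators $B_1,\ldots,B_p$ on $\HH$, the estimator is
$$\est=\mathop{\rm arg\,min}_{f\in\HH^{\xx_s}}\Big\{\frac1m\sum_{i=1}^m\|f(x_i)-y_i\|_Y^2+\la_0\|f\|_\HH^2+\sum_{j=1}^p\la_j\|B_jf\|_\HH^2\Big\}.$$
Put $B=\sum_{j=1}^p\la_jB_j^*B_j\ge0$ and $\BB_\la=\|B\|$. The functional is continuous and strongly convex, so it has a unique minimizer. Differentiating at the minimizer gives
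\begin{equation}\label{opt}
\ip{(S_\xx^*S_\xx+\la_0I+B)\est}{u}=\ip{S_\xx^*\yy}{u}\qquad\text{for all }u\in\HH^{\xx_s}.
\end{equation}

As in \cite{CDV,RS}, we require the following of $\rho$.
\begin{enumerate}[(i)]
\item The output has a finite second moment.
\item The risk $\int\|f(x)-y\|_Y^2\,d\rho$ attains its minimum over $\HH$ at some $f_\HH$. Differentiating at $f_\HH$ gives
\begin{equation}\label{centered}
\int K_x(y-f_\HH(x))\,d\rho(x,y)=0.
\end{equation}
\item For some $M,\Sigma>0$ and $\rho_X$-almost every $x$,
\begin{equation}\label{noise}
\int_Y\Big(e^{\|y-f_\HH(x)\|_Y/M}-\frac{\|y-f_\HH(x)\|_Y}{M}-1\Big)d\rho(y|x)\le\frac{\Sigma^2}{2M^2}.
\end{equation}
\end{enumerate}

One class of functions will describe both the smoothness of $f_\HH$ and the norm in which the error is measured.

\begin{definition}
A function $\theta:[0,\infty)\to[0,\infty)$ is {\bf admissible} if it is nondecreasing and $\theta(t)/\sqrt t$ is nonincreasing for $t>0$. A function given only on $[0,d]$, with $d\ge\kappa^2$, is continued by the constant $\theta(d)$.
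\end{definition}

\begin{assumption}[\bf Source condition]\label{source}
We have $f_\HH=\phi(L_K)g$, where $\phi$ is admissible and $\|g\|_\HH\le R$.
\end{assumption}

In \cite[Assumption 2.2]{RS} the function $\phi$ is operator monotone, $\phi(0)=0$ and $\phi^2$ is concave. Then $\phi$ is nondecreasing and $\phi^2(t)/t$ is nonincreasing, so $\phi$ is admissible.

\begin{assumption}[\bf Polynomial decay]\label{decay}
For some $\beta>0$ and $b>1$, the eigenvalues $t_1\ge t_2\ge\cdots$ of $L_K$ satisfy $t_n\le\beta n^{-b}$.
\end{assumption}

Let $\PP_\phi$ be the class of measures satisfying (i)--(iii) and Assumption \ref{source}, and let $\PP_{\phi,b}$ be the subclass that also satisfies Assumption \ref{decay}. They contain the classes so named in \cite{RS}. It is convenient to write $\PP_{\phi,1}=\PP_\phi$. On $\PP_{\phi,b}$ the effective dimension $\NN(\gamma)=\Tr((L_K+\gamma I)^{-1}L_K)$ satisfies
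\begin{equation}\label{effdim}
\NN(\gamma)\le C_b\gamma^{-1/b},\qquad\text{where } C_1=\kappa^2\text{ and } C_b=\frac{b\,\beta^{1/b}}{b-1}\text{ for }b>1.
\end{equation}
Indeed, $\NN(\gamma)\le\Tr(L_K)/\gamma$ always, and $\NN(\gamma)\le\int_0^\infty\min\{1,\beta t^{-b}/\gamma\}\,dt$ under Assumption \ref{decay}.

\begin{table}[ht]
\centering\small
\begin{tabular}{|>{\raggedright\arraybackslash}m{2.3cm}|>{\raggedright\arraybackslash}m{2.1cm}|>{\raggedright\arraybackslash}m{1.6cm}|>{\raggedright\arraybackslash}m{1.6cm}|>{\raggedright\arraybackslash}m{5.2cm}|}
\hline
& Scheme & Source condition & Error norm & Main deterministic tools\\
\hline
Rudi et al.\ \cite{Rudi} & One penalty & H\"older & $L^2$ & Projected resolvent, inequalities for fractional powers of operators\\
\hline
Lin and Cevher \cite{LinCevher} & Spectral filters & H\"older & Power weights & Auxiliary regularized solution, operator inequalities\\
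\hline
Rastogi and Sampath \cite{RS} & Multi-penalty & General & General weights & Two auxiliary regularized solutions, operator monotone functions\\
\hline
This paper & Multi-penalty & General & General weights & Equation (\ref{opt}), one scalar inequality, Cauchy--Schwarz\\
\hline
\end{tabular}
\caption{Proofs of error bounds for Nystr\"om subsampling}\label{table}
\end{table}

Table \ref{table} lists the closest earlier proofs. Rudi et al.\ \cite{Rudi} already compare the estimator directly with $f_\HH$, and Step 3 below plays the role of their bound for the projected resolvent. Kriukova et al.\ \cite{Kriukova} and Myleiko et al.\ \cite{Myleiko} treat general source conditions by means of operator monotonicity. Lin and Cevher \cite{LinCevher}, Lu et al.\ \cite{Lu} and Wang and Wang \cite{Wang} also cover targets outside $\HH$, which we do not consider. These works concern scalar outputs and do not include the penalties $B_j$. On the variational side, Della Vecchia et al.\ \cite{DellaVecchia} analyze Nystr\"om estimators for convex losses through their minimizing property and empirical process theory. Filipovi\'c and Tissot-Daguette \cite{Filipovic} use the fact that a restricted minimizer is the best approximation of the unrestricted one in the empirical energy norm. The proof below needs neither empirical processes nor inequalities for functions of non-commuting operators, so it also simplifies the single-penalty analysis.

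\section{Convergence analysis}
We quote Bernstein's inequality in Hilbert space. It is due to Pinelis and Sakhanenko \cite{Pinelis}, and the form below is \cite[Proposition 2]{CDV}.

\begin{proposition}\label{bernstein}
Let $\xi$ be a random variable in a real separable Hilbert space such that $E\|\xi-E\xi\|^n\le\frac12n!\,\sigma^2Q^{n-2}$ for all integers $n\ge2$. For $0<\delta<1$, the average $\bar\xi$ of $m$ independent copies of $\xi$ satisfies, with probability at least $1-\delta$,
$$\|\bar\xi-E\xi\|\le2\Big(\frac Qm+\frac\sigma{\sqrt m}\Big)\log\frac2\delta.$$
\end{proposition}

The next two estimates are standard (see \cite{CDV,LGZ,Rudi}), and we prove them for completeness. They involve neither the subsample nor the operators $B_j$.

\begin{proposition}\label{prob}
Suppose that $\rho$ satisfies {\rm(i)--(iii)}, and let $\la_0>0$ and $0<\eta<1$. Put $\zeta=S_\xx^*\yy-S_\xx^*S_\xx f_\HH$. With probability at least $1-\eta$,
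\begin{align}
\|(L_K+\la_0I)^{-1/2}\zeta\|_\HH&\le2\Big(\frac{\kappa M}{m\sqrt{\la_0}}+\Sigma\sqrt{\frac{\NN(\la_0)}m}\Big)\log\frac4\eta=:\varepsilon,\label{p1}\\
\|(L_K+\la_0I)^{-1/2}(S_\xx^*S_\xx-L_K)\|&\le2\Big(\frac{\kappa^2}{m\sqrt{\la_0}}+\kappa\sqrt{\frac{\NN(\la_0)}m}\Big)\log\frac4\eta.\label{p2}
\end{align}
\end{proposition}
\begin{proof}
The Hilbert--Schmidt norm of $G_x=(L_K+\la_0I)^{-1/2}K_x$ satisfies $\|G_x\|_{HS}\le\kappa/\sqrt{\la_0}$ and $E\|G_x\|_{HS}^2=\NN(\la_0)$.

The variable $\xi_1=G_x(y-f_\HH(x))$ has mean zero by (\ref{centered}). Expanding the exponential in (\ref{noise}) gives $E(\|y-f_\HH(x)\|_Y^n\mid x)\le\frac12n!\,\Sigma^2M^{n-2}$ for $n\geq2$, and hence
$$E\|\xi_1\|_\HH^n\le\tfrac12n!\,\Sigma^2\NN(\la_0)\big(\kappa M/\sqrt{\la_0}\big)^{n-2}.$$
The variable $\xi_2=G_xK_x^*$ has mean $(L_K+\la_0I)^{-1/2}L_K$, and $\|\xi_2\|_{HS}\le\kappa\|G_x\|_{HS}$. Since $2^{n-2}\le\frac12n!$,
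$$E\|\xi_2-E\xi_2\|_{HS}^n\le\big(2\kappa^2/\sqrt{\la_0}\big)^{n-2}E\|\xi_2\|_{HS}^2\le\tfrac12n!\,\kappa^2\NN(\la_0)\big(\kappa^2/\sqrt{\la_0}\big)^{n-2}.$$
Apply Proposition \ref{bernstein} with $\delta=\eta/2$ to each variable, and bound the operator norm by the Hilbert--Schmidt norm.
\end{proof}

The main theorem has one condition on the sample size and one on the subsample:
\begin{gather}
4\Big(\frac{\kappa^2}{m\la_0}+\kappa\sqrt{\frac{\NN(\la_0)}{m\la_0}}\Big)\log\frac4\eta\le1,\label{sample}\\
\Delta_s^2:=\|L_K^{1/2}(I-P_{\xx_s})\|^2\le\la_0.\label{subsample}
\end{gather}
The corresponding hypotheses of \cite{RS} are
\begin{equation}\label{RScond}
\frac{8\kappa^2}{\sqrt m}\log\frac4\eta\le\la_0,\qquad\Delta_s^2\le\Theta_{1/2}^{-1}(m^{-1/2})\le\Psi_a^{-1}(m^{-1/2})=\la_0,
\end{equation}
where $\Theta_{1/2}(t)=\sqrt t\,\phi(t)$, $\Psi_a(t)=t^{\frac12+\frac1{2a}}\phi(t)$ and $a\ge1$. The second contains (\ref{subsample}). The first implies (\ref{sample}), because $\NN(\la_0)\le\kappa^2/\la_0$ shows that each term in the bracket is at most $\kappa^2/(\la_0\sqrt m)$.

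\begin{theorem}\label{main}
Let $\rho\in\PP_\phi$ and $0<\eta<1$, and let $m$ and $\la_0>0$ satisfy (\ref{sample}). With probability at least $1-\eta$, the bound
$$\|\psi(L_K)(\est-f_\HH)\|_\HH\le\psi(\la_0)\bigg\{10R\phi(\la_0)+2\|f_\HH\|_\rho\frac{\BB_\la}{\la_0^{3/2}}+4\Big(\frac{\kappa M}{m\la_0}+\Sigma\sqrt{\frac{\NN(\la_0)}{m\la_0}}\Big)\log\frac4\eta\bigg\}$$
holds simultaneously for all subsamples satisfying (\ref{subsample}), all penalties $(\la_j,B_j)_{j=1}^p$ and all admissible $\psi$.
\end{theorem}
\begin{proof}
Fix a sample for which (\ref{p1}) and (\ref{p2}) hold. We work in the norm
$$\|u\|_*^2:=\|u\|_\rho^2+\la_0\|u\|_\HH^2=\|(L_K+\la_0I)^{1/2}u\|_\HH^2.$$

\emph{Step 1: the source condition.} Considering $t\le\la_0$ and $t\ge\la_0$ separately, we see that an admissible $\theta$ satisfies $\theta(t)^2\le\theta(\la_0)^2(t+\la_0)/\la_0$. Expanding $u\in\HH$ in eigenvectors of $L_K$ gives
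\begin{equation}\label{scalar}
\|\theta(L_K)u\|_\HH\le\frac{\theta(\la_0)}{\sqrt{\la_0}}\,\|u\|_*.
\end{equation}
Since $\ip{f_\HH}{u}=\ip{g}{\phi(L_K)u}$, it follows that
\begin{equation}\label{dual}
\la_0|\ip{f_\HH}{u}|\le D\|u\|_*,\qquad\text{where }D:=R\sqrt{\la_0}\,\phi(\la_0).
\end{equation}

\emph{Step 2: a comparison function in $\HH^{\xx_s}$.} Let $v=P_{\xx_s}f_\HH$ if $\|f_\HH\|_\rho^2\ge\la_0\|f_\HH\|_\HH^2$, and let $v=0$ otherwise. Put $h=f_\HH-v$. In both cases
$$\sqrt{\la_0}\,\|v\|_\HH\le\|f_\HH\|_\rho,\qquad\ip vh=0,\qquad\|h\|_\rho^2\le\la_0\|h\|_\HH^2.$$
In the first case the last inequality follows from (\ref{subsample}) and $h=(I-P_{\xx_s})h$; in the second it holds because $h=f_\HH$. Therefore, by (\ref{dual}),
$$\|h\|_*^2\le2\la_0\|h\|_\HH^2=2\la_0\ip{f_\HH}{h}\le2D\|h\|_*,\qquad\text{so}\qquad\|h\|_*\le2D.$$

\emph{Step 3: testing the optimality condition.} By (\ref{sample}), the right side of (\ref{p2}) is at most $\frac12\sqrt{\la_0}$. Hence $|\ip{(S_\xx^*S_\xx-L_K)u}{w}|\le\frac12\sqrt{\la_0}\|u\|_\HH\|w\|_*\le\frac12\|u\|_*\|w\|_*$ for all $u,w\in\HH$. Thus $T=S_\xx^*S_\xx+\la_0I$ satisfies
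$$\ip{Tu}{u}\ge\tfrac12\|u\|_*^2,\qquad\ip{Tu}{w}\le\tfrac32\|u\|_*\|w\|_*.$$
Test (\ref{opt}) with $e=\est-v\in\HH^{\xx_s}$. Using $B\ge0$ and $S_\xx^*\yy=\zeta+Tf_\HH-\la_0f_\HH$, we get
\begin{align*}
\tfrac12\|e\|_*^2\le\ip{(T+B)e}{e}&=\ip{\zeta}{e}+\ip{Th}{e}-\la_0\ip{f_\HH}{e}-\ip{Bv}{e}\\
&\le\Big(\varepsilon+3D+D+\frac{\BB_\la\|f_\HH\|_\rho}{\la_0}\Big)\|e\|_*.
\end{align*}
The four terms were bounded, in order, by (\ref{p1}), by $\|h\|_*\le2D$, by (\ref{dual}), and by $\la_0\|v\|_\HH\|e\|_\HH\le\|f_\HH\|_\rho\|e\|_*$. Consequently
$$\|\est-f_\HH\|_*\le\|e\|_*+\|h\|_*\le10D+\frac{2\BB_\la\|f_\HH\|_\rho}{\la_0}+2\varepsilon,$$
and (\ref{scalar}) with $\theta=\psi$ completes the proof.
\end{proof}

\begin{remark}[Recovery of the original statement]
Theorem 3.1 of \cite{RS} asserts that, under (\ref{RScond}) and with probability at least $1-\eta$,
\begin{equation}\label{RSbound}
\|\psi(L_K)(\est-f_\HH)\|_\HH\le\psi(\la_0)\bigg\{c_1\phi(\la_0)+c_2\frac{\BB_\la}{\la_0^{3/2}}+\frac{c_3}{m\la_0}+c_4\sqrt{\frac{\NN(\la_0)}{m\la_0}}\bigg\}\log\frac4\eta,
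\end{equation}
where, for certain constants $c_\phi,c_\psi\ge0$,
$$c_1=6R+(5+c_\psi)(3+c_\phi)R,\quad c_2=(5+c_\psi)\|f_\HH\|_\rho,\quad c_3=8\kappa M,\quad c_4=8\Sigma.$$
The weight $\psi$ there is operator monotone (this is stated in the proof and is the origin of $c_\psi$), and $\psi(t)/\sqrt t$ is nonincreasing, so $\psi$ is admissible. As $\log(4/\eta)>1$, Theorem \ref{main} gives (\ref{RSbound}) with the smaller constants $10R$, $2\|f_\HH\|_\rho$, $4\kappa M$ and $4\Sigma$. The further hypotheses of \cite{RS}, that $\phi(t)/t$ and $\phi(t)\psi(t)/t$ are nonincreasing, hold automatically for admissible functions.
\end{remark}

\begin{remark}
The event in Theorem \ref{main} is that of Proposition \ref{prob}. The subsample and the penalties may therefore depend on the data in any way, as a graph Laplacian does. Condition (\ref{subsample}) is a hypothesis here, as it is in \cite{RS}. If a random subsampling rule ensures it with probability at least $1-\delta$ (see \cite[Lemma 6]{Rudi} for uniform subsampling), the bound holds with probability at least $1-\eta-\delta$.
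\end{remark}

The rates over $\PP_\phi$ and $\PP_{\phi,b}$ follow by substitution.

\begin{theorem}\label{rates}
Let $b\ge1$, $\rho\in\PP_{\phi,b}$ and $0<\eta<1$. Suppose that $\phi\not\equiv0$, that $\phi(t)\to0$ as $t\to0$, and that $\psi$ is admissible. Choose $\la_0=\Psi_b^{-1}(m^{-1/2})$ and $0\le\la_j\le\la_0^{3/2}\phi(\la_0)$ for $1\le j\le p$. If $\la_0\le1$ and (\ref{sample}) holds, then with probability at least $1-\eta$,
$$\|\psi(L_K)(\est-f_\HH)\|_\HH\le C\,\psi(\la_0)\phi(\la_0)\log\frac4\eta,$$
where $C=10R+2\kappa R\phi(\kappa^2)\sum_{j=1}^p\|B_j\|^2+4\kappa M\phi(1)+4\Sigma\sqrt{C_b}$. Both conditions hold for all $m$ beyond a threshold that depends only on $\phi$, $\kappa$, $b$, $C_b$ and $\eta$.
\end{theorem}
\begin{proof}
Admissibility makes $\phi$ positive and continuous on $(0,\infty)$. So $\la_0$ is well defined and tends to $0$ as $m\to\infty$. For $\la_0\le1$, the choice of $\la_0$ and (\ref{effdim}) give
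$$\frac1{m\la_0}=\la_0^{1/b}\phi(\la_0)^2\le\phi(1)\phi(\la_0),\qquad\frac{\NN(\la_0)}{m\la_0}\le C_b\,\phi(\la_0)^2.$$
Both bounds tend to $0$, which yields (\ref{sample}) for large $m$. Insert them in Theorem \ref{main}, together with $\|f_\HH\|_\rho\le\kappa R\phi(\kappa^2)$ and $\BB_\la\le\la_0^{3/2}\phi(\la_0)\sum_j\|B_j\|^2$.
\end{proof}

These are the rates of \cite[Theorems 3.2--3.5]{RS}, with $\psi=1$ for the RKHS norm and $\psi(t)=\sqrt t$ for the $L^2$ norm. For the matching lower bounds under polynomial decay, see \cite{RS0}.

\begin{remark}
For $\phi(t)=t^r$ with $0<r\le\frac12$, we have $\la_0=m^{-b/(2br+b+1)}$. The rates are $m^{-br/(2br+b+1)}$ in $\|\cdot\|_\HH$ and $m^{-(2br+b)/(4br+2b+2)}$ in $\|\cdot\|_\rho$. When $2br+1<b$, the first condition in (\ref{RScond}) fails for large $m$, whereas Theorem \ref{rates} still applies.
\end{remark}

\begin{remark}
Remark 3.1 of \cite{RS} also lists exponents $\frac12<r\le1$ for the RKHS norm. The concavity of $\phi^2$ excludes them from the theorems of that paper, and (\ref{RSbound}) does not extend to them, as the following example shows.

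Let $x$ be uniform on $\{-1,1\}$, and take $Y=\RR$, $\HH=\RR^2$ and $K_x=(\sqrt{1-\tau},x\sqrt\tau)$, where $\tau=\frac12m^{-1/(2r+1)}$. Then $\kappa=1$ and $L_K=\mathrm{diag}(1-\tau,\tau)$. Let $f_\HH=L_K^r(1,0)$ and $y=f_\HH(x)$, so that we may take $R=M=\Sigma=1$ for every $m$. For $s=1$ the space $\HH^{\xx_s}$ is a line with unit normal $(\sqrt\tau,\pm\sqrt{1-\tau})$. Hence $\Delta_s^2=2\tau(1-\tau)\le m^{-1/(2r+1)}$, and (\ref{RScond}) holds for large $m$ with $\la_0=m^{-1/(2r+1+1/a)}$. The distance from $f_\HH$ to this line is $(1-\tau)^r\sqrt\tau\ge\frac12\sqrt\tau$. For $\psi=1$ and $B=0$, however, the right side of (\ref{RSbound}) is $O(\la_0^r)$, and this is $o(\sqrt\tau)$ whenever $a>1/(4r^2-1)$.
\end{remark}

\end{document}
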